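# A direct proof that stability is hard and boundedness is undecidable for systems with switched delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jungers, D'Innocenzo and Di Benedetto proved two hardness results for linear plants under delay-dependent feedback with switched delays. Stability cannot be decided in polynomial time unless P = NP, and boundedness is undecidable. Both results hold with nonnegative rational data and delays in $\{0,1\}$. We derive both from one elementary construction. It turns an instance of Post's correspondence problem into positive $7\times7$ matrices whose growth rate is an explicit function of the length of the shortest solution. The only external facts used are the undecidability of Post's problem and the NP-hardness of its bounded version.

## I. Introduction

When control commands cross a wireless multi-hop network, the delay of each command depends on its route. Two commands may then arrive together, and at other times none arrives. Jungers, D'Innocenzo and Di Benedetto [1] modeled such a loop as a switching system. For controllers that know the current delay, they showed that verifying stability is NP-hard and verifying boundedness is undecidable, even with nonnegative rational matrices and delays in $\{0,1\}$ [1, Theorem 1].

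The simplest proof we know of is in their longer paper [2, Theorem 2]. It embeds an arbitrary pair of matrices in the loop. That step is short, because the difficulty lies in two theorems on matrix products quoted from [3], which have unrelated proofs. NP-hardness comes from an encoding of satisfiability [4]. Undecidability comes from the emptiness problem for probabilistic automata [5], whose own undecidability takes further work. Rote's streamlined account derives it from Post's correspondence problem in about three pages [6, Section 5].

In this paper we prove the full theorem without quoting any hardness result on matrices or automata. Compared with the complete chain above, the proof is simpler in three ways.

- **One construction gives both statements.** Its growth rate is known exactly. Dividing the matrices by a scalar turns the undecidability proof into the NP-hardness proof, so no encoding of satisfiability is needed.
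- **No probabilistic automaton is built.** We work with signed matrices close to a rank-one projection, and one fixed change of basis makes them all positive. We need no stochastic normalization, initial distribution or cutpoint.
- **There is no separate reduction to two matrices.** Following a single packet through the loop shows that two delays can select among any number of matrices.

Several ingredients come from earlier work. Encoding words as integers inside matrices is due to Paterson [7], and the quadratic equality test to Claus [8] and to Blondel and Canterini [9]. Restarting a computation with a rank-one matrix is the idea of Blondel and Tsitsiklis [5]. Our change of basis is a variant of Turakainen's perturbation of the uniform stochastic matrix [10]; see also [11, Section 2]. The loop combines the embedding of [2] with a standard unary counter, as in [12] and [11, Section 3.1]. Klingler et al. [13] systematically reuse undecidability reductions to prove NP-hardness of problems with a length bound. The stability problem has no such bound, and here the growth rate takes its place.

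Section II fixes the model and recalls Post's problem. Section III contains the proof, and Section IV lists two open questions.

## II. Problem formulation

Hardness for the delay set $D=\{0,1\}$ implies hardness in general, so we describe the model of [1], [2] only in this case.

**Definition 1.** A *system with switched delays* consists of a plant $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and delay-dependent gains $K(0),K(1)\in\mathbb R^{m\times(n+m)}$. Under a switching signal $\sigma:\mathbb N\to\{0,1\}$, it evolves by

$$
\begin{aligned}
v(t)&=K(\sigma(t))\begin{pmatrix}x(t)\\u(t)\end{pmatrix},\\
x(t+1)&=Ax(t)+B\big(u(t)+(1-\sigma(t))\,v(t)\big),\\
u(t+1)&=\sigma(t)\,v(t).
\end{aligned}
\tag{1}
$$

Here $v(t)$ is the command sent at time $t$, $\sigma(t)$ is its delay, and $u(t)$ is the command still in transit from the previous step.

**Definition 2.** The system is *stable* if $(x(t),u(t))\to0$ for every initial state and every switching signal. It is *bounded* if all these trajectories are bounded.

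Using the vector $(x(t),v(t-1))$, as in [1], gives the same notions, by the first and last lines of (1).

**Definition 3.** An instance of *Post's correspondence problem* is a list $(g_1,h_1),\dots,(g_k,h_k)$ of pairs of strings over $\{1,2\}$. A *solution* is a nonempty word $w=i_1\cdots i_s$ over $\{1,\dots,k\}$ such that
$$g_{i_1}\cdots g_{i_s}=h_{i_1}\cdots h_{i_s}.$$
Its length is $|w|=s$.

We use two classical facts.

- **(P1)** It is undecidable whether an instance has a solution [14].
- **(P2)** Given an instance and an integer $L\ge1$ in unary, it is NP-hard to decide whether there is a solution of length at most $L$ [15, Problem SR11]; see also [13, Section 4A].

The two-letter alphabet is no restriction, since recoding letters by blocks of equal length leaves the solutions unchanged.

Throughout, $\|\cdot\|$ denotes the maximum norm of a column vector and the induced norm of a matrix, which is its largest absolute row sum. Rational numbers are written in binary.

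## III. Delay-dependent feedback

We first realize any finite set of matrices in a loop of the form (1). We then construct a set whose growth rate reveals the length of a shortest solution to Post's problem.

### A. Modeling

Let $\Sigma=\{M_1,\dots,M_r\}$ be a set of real $p\times p$ matrices. Define the system $\mathcal S(\Sigma)$, with $n=m=rp$, by
$$A=0,\qquad B=I,\qquad K(d)=\begin{pmatrix}F_d&0\end{pmatrix},$$
where, for $x=(x_1,\dots,x_r)$ with blocks $x_j\in\mathbb R^p$,
$$F_0x=\Big(\sum_{j=1}^r M_jx_j,\,0,\dots,0\Big),\qquad F_1x=(0,x_1,\dots,x_{r-1}).$$
If the $M_j$ have nonnegative rational entries, so do all the data of $\mathcal S(\Sigma)$.

**Proposition 1.**

*(a) Suppose there are constants $C$ and $0<\gamma\le1$ such that, for all $t\ge0$, every product of $t$ matrices from $\Sigma$ has norm at most $C\gamma^t$. Then $\mathcal S(\Sigma)$ is bounded. If $\gamma<1$, it is stable.*

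*(b) Suppose a nonempty product of matrices from $\Sigma$ has a real eigenvalue $\lambda\ge1$. Then $\mathcal S(\Sigma)$ is not stable. If $\lambda>1$, it is not bounded.*

*Proof.* List the $2r$ blocks of the state in the order
$$u_1,\ x_1,\ u_2,\ x_2,\ \dots,\ u_r,\ x_r.$$
Suppose one block holds a vector $\xi$, the packet, and all the others are zero. By (1), the next state has the same form:

- from $u_j$, the packet moves to $x_j$, whatever the delay;
- from $x_j$ under delay $1$, it moves to $u_{j+1}$, or is erased if $j=r$;
- from $x_j$ under delay $0$, it becomes $M_j\xi$ and moves to $x_1$.

A step that neither multiplies nor erases the packet advances it one place in the list. This cannot happen $2r$ times in a row. Hence at time $t$ the packet has been erased or has been multiplied at least $\lfloor t/(2r)\rfloor$ times. Under the hypothesis of (a), its norm is therefore at most $C\gamma^{\lfloor t/(2r)\rfloor}\|\xi\|$. Every initial state is a sum of $2r$ single-packet states, so (a) follows by linearity.

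For (b), note that $2j-2$ delays equal to $1$, followed by one delay equal to $0$, take $\xi$ in block $x_1$ to $M_j\xi$ in block $x_1$. Thus a periodic signal can apply the given product repeatedly. Starting from a real eigenvector $\xi$ for $\lambda$, the packet takes the values $\lambda\xi,\lambda^2\xi,\dots$ ∎

### B. Analysis

**Proposition 2.** *From an instance of Post's problem with $k$ pairs, one can compute in polynomial time a rational $\varepsilon\in(0,1/5]$ and a family $\Sigma$ of $2k$ matrices of size $7\times7$, with positive rational entries, such that the following holds. Put*
$$
\rho=\begin{cases}(1+\varepsilon^{\ell+1})^{1/\ell}&\text{if a shortest solution has length }\ell,\\ 1&\text{if there is no solution.}\end{cases}
$$

*(a) Every product of $t$ matrices from $\Sigma$ has norm at most $C\rho^t$, where $C$ is an absolute constant.*

*(b) If there is a solution, some product of $\ell$ matrices from $\Sigma$ has the eigenvalue $\rho^\ell$.*

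*Proof.* **Positivity.** Let $E=\operatorname{diag}(1,0,\dots,0)$, of size $7\times7$, and let $J$ be the $7\times7$ matrix with all entries $1/7$. Both are rational projections of rank one, so $TET^{-1}=J$ for some rational matrix $T$. By continuity, there is a rational $\eta\in(0,1]$ such that $TMT^{-1}$ has positive entries whenever $M$ is entrywise within $\eta$ of $E$. We fix $T$ and $\eta$ once, independently of the instance.

Conjugation by $T$ preserves (b) and changes only the constant in (a). So it suffices to construct rational matrices of arbitrary sign that satisfy (a) and (b) and are entrywise within $\eta$ of $E$.

**Encoding.** For $w=i_1\cdots i_s$, let $X(w)$ and $Y(w)$ be the integers with decimal expansions $g_{i_1}\cdots g_{i_s}$ and $h_{i_1}\cdots h_{i_s}$. The empty string has value $0$. Since the digit $0$ is not used, $X(w)=Y(w)$ exactly when the two strings agree. Put
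$$z(w)=(1,X,Y,X^2,XY,Y^2)^{\mathsf T},\qquad c=(1,0,0,-1,2,-1).$$
Then $cz(w)=1-(X-Y)^2$. For nonempty $w$, this equals $1$ if $w$ is a solution, and is at most $0$ otherwise.

Appending $i$ to $w$ replaces $X$ by $10^{|g_i|}X+X(i)$ and $Y$ by $10^{|h_i|}Y+Y(i)$. Expanding the six monomials gives an integer matrix $G_i$ such that $z(wi)=G_iz(w)$ for all $w$. Choose
$$\varepsilon=\frac{\eta}{\max\{5,\|G_1\|,\dots,\|G_k\|\}},$$
so that $\|\varepsilon c\|\le\eta$ and $\|\varepsilon G_i\|\le\eta$. For $1\le i\le k$, define
$$
y(w)=\begin{pmatrix}1\\ \varepsilon^{|w|}z(w)\end{pmatrix},\qquad
N_i=\begin{pmatrix}1&0\\0&\varepsilon G_i\end{pmatrix},\qquad
R_i=y(i)\begin{pmatrix}1&\varepsilon c\end{pmatrix}.
$$
The $2k$ matrices $N_i,R_i$ are computable in polynomial time. For the empty word we have $\|z(\emptyset)\|=1$, so $\|\varepsilon^{|w|}z(w)\|\le\eta^{|w|}$ for all $w$. It follows that $\|y(w)\|=1$, and that all the $N_i$ and $R_i$ are entrywise within $\eta$ of $E$.

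The matrix $N_i$ extends the current word. The matrix $R_i$ tests it and starts a new one:
$$
N_i\,y(w)=y(wi),\qquad R_i\,y(w)=q(w)\,y(i),\qquad\text{where } q(w)=1+\varepsilon^{|w|+1}cz(w).
\tag{2}
$$

**Growth.** Every nonempty word $w$ satisfies
$$0\le q(w)\le\rho^{|w|}.\tag{3}$$
The lower bound holds because $|q(w)-1|\le\|\varepsilon c\|\,\|\varepsilon^{|w|}z(w)\|\le1$. If $w$ is not a solution, then $q(w)\le1\le\rho^{|w|}$. If $w$ is a solution, then $|w|\ge\ell$, so $q(w)=1+\varepsilon^{|w|+1}\le\rho^\ell\le\rho^{|w|}$.

Now apply any sequence of the matrices to a vector of norm $1$. Until the first $R_i$ is applied, the norm stays at most $1$, since $\|N_i\|=1$. We claim that from then on, the vector after $t$ steps has the form
$$\alpha\,y(w),\qquad\text{with $w$ nonempty and }\ |\alpha|\,\rho^{|w|}\le2\rho^t.$$
The first $R_i$ produces $\alpha y(i)$ with $|\alpha|\le1+\eta\le2$, so the claim holds at that step. By (2), each later step replaces $(\alpha,w)$ by $(\alpha,wi)$ or by $(\alpha q(w),i)$. By (3), either replacement multiplies $|\alpha|\rho^{|w|}$ by at most $\rho$. This proves the claim. Hence every product of length $t$ has norm at most $2\rho^t$, which gives (a).

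Finally, if $w=i_1\cdots i_\ell$ is a shortest solution, then (2) gives
$$N_{i_\ell}\cdots N_{i_2}R_{i_1}\,y(w)=q(w)\,y(w)=\rho^\ell y(w),$$
which proves (b). ∎

Both hardness statements now amount to comparing $\rho$ with a threshold.

**Theorem 1** ([1, Theorem 1]). *Consider systems with delay-dependent feedback, delays in $\{0,1\}$, and matrices $A,B,K(0),K(1)$ with nonnegative rational entries.*

*(i) Boundedness of such systems is undecidable.*

*(ii) Stability of such systems cannot be decided in polynomial time unless P = NP.*

*Proof.* Given an instance of Post's problem, take $\Sigma$, $\varepsilon$ and $\rho$ from Proposition 2.

(i) If there is no solution, then $\rho=1$, and $\mathcal S(\Sigma)$ is bounded by Proposition 1(a). If there is a solution, then some product has the eigenvalue $\rho^\ell>1$, and $\mathcal S(\Sigma)$ is unbounded by Proposition 1(b). The statement follows from (P1).

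(ii) Given also $L$ in unary, put
$$\mu=1+\frac{\varepsilon^{L+1}}{2L}.$$
The system $\mathcal S(\mu^{-1}\Sigma)$ has nonnegative rational data and is computable in polynomial time.

Suppose there is a solution. On $[0,1]$, the derivative of $a\mapsto(1+a)^{1/\ell}$ lies between $1/(2\ell)$ and $1/\ell$. Therefore
$$1+\frac{\varepsilon^{\ell+1}}{2\ell}\ \le\ \rho\ \le\ 1+\frac{\varepsilon^{\ell+1}}{\ell}.$$
If $\ell\le L$, the left inequality gives $\rho\ge\mu$. If $\ell>L$, the right inequality gives $\rho<\mu$, because $\varepsilon<1/2$. When there is no solution, we also have $\rho=1<\mu$.

Apply Proposition 1 to $\mu^{-1}\Sigma$, with $\gamma=\rho/\mu$ when $\rho<\mu$, and with $\lambda=(\rho/\mu)^\ell$ when $\rho\ge\mu$. It shows that $\mathcal S(\mu^{-1}\Sigma)$ is stable exactly when there is no solution of length at most $L$. The statement follows from (P2). ∎

**Remark 1.** The bound in the proof of Proposition 1(a) does not depend on the switching signal, and the trajectories in Proposition 1(b) start with $u(0)=0$. The theorem therefore also holds if boundedness is required uniformly over signals, or if the network must be initially empty.

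**Remark 2.** The closed-loop matrices displayed in the proof of [1, Theorem 1] omit the term $Bu(t)$ of (1). The proof in [2] includes this term and uses gains of the form $(F_d\ \ 0)$. We have followed the latter version.

## IV. Conclusion

Both parts of the hardness theorem follow from the formula $\rho=(1+\varepsilon^{\ell+1})^{1/\ell}$. Comparing $\rho$ with $1$ asks whether Post's problem has a solution. Comparing it with $\mu$ asks whether there is a short one. Two questions are left open by this argument.

**Open Question 1.** Is stability of (1) decidable for rational data?

Our reduction needs a length bound in order to choose $\mu$, so it does not settle this. The same question for general switching systems is reported as open in [16].

**Open Question 2.** What are the smallest state and input dimensions for which boundedness of (1) is undecidable?

The construction above uses $n=m=14k$ for $k$ pairs of strings, and we have not tried to reduce these numbers.
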